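# Fewer Bits Are Not Free on a Star: Nearly Tight Bounds for Zero-Respecting Decentralized Optimization with Random Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Kovalev, Koloskova, Jaggi, Richtárik and Stich gave a linearly convergent decentralized method whose stated rate on the $n$-node star is unaffected by unbiased compression with variance $\omega=O(n)$. We ask whether compression can remain free when the baseline is an optimal method.

We study zero-respecting algorithms, a class that contains theirs, with rand-$k$ messages in sufficiently high dimension. On the star, every such algorithm needs $\Omega((1+\omega)\sqrt\kappa\log\frac1\epsilon)$ rounds, where $\kappa$ is the local condition number. This holds for every $n$, even with independent compressors, dual oracles and unlimited local computation. The proof uses a smooth convex function that reveals nothing new until a single node has collected more than a quarter of a block of coordinates. On large stars, quadratics provably cannot give this bound.

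We then determine the complexity of the same class on every connected graph, up to logarithmic factors, in terms of first-passage distances. The matching algorithm assumes that the graph and the sparsification masks are public.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where each $f_i$ is $\mu$-strongly convex and $L$-smooth and belongs to one node of a connected graph. Neighbors exchange messages through an unbiased compressor with relative variance $\omega$. We write $\kappa=L/\mu$.

For this setting, Kovalev et al. (2020) state the iteration bound

$$O\Big(\big(\omega+\kappa(\rho+\omega\rho_\infty)\big)\log\tfrac1\epsilon\Big). \tag{2}$$

Here $\rho$ is the condition number of the graph Laplacian, and $\rho_\infty$ is the largest edge weight divided by the smallest positive eigenvalue. They call compression *free* when $\omega\le\min\{\rho/\rho_\infty,\kappa\rho\}$, since (2) then has the same order as for $\omega=0$. Their showcase is the star, where $\rho=n$ and $\rho_\infty=1$.

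The baseline in this comparison has rate $\kappa n$, whereas an accelerated method run at the hub has rate $\sqrt\kappa$. One may hope that compression stays free against this stronger baseline, because the hub averages many independent compression errors. When the hub's own messages are exact, this is true for $\omega\le\min\{\sqrt n,\sqrt\kappa\}$ (He et al., 2023b). We show that it fails when all messages are compressed.

Our results concern zero-respecting algorithms with the rand-$k$ compressor (Section 3). They assume $\kappa\ge2$ and $\epsilon<1/16$, and the lower bounds require $d=\tilde\Omega(\sqrt\kappa\log\frac1\epsilon)$.

**(a)** On every graph with median degree $\delta$, the number of rounds is

$$\Omega\Big(\big(1+\tfrac\omega\delta\big)\sqrt\kappa\,\log\tfrac1\epsilon\Big).$$

On the star $\delta=1$, so additional rounds cancel the whole saving per message.

**(b)** On every graph, with public independent masks, the optimal number of rounds is

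$$\tilde\Theta\Big(\big(\ell_{\max}+\bar\ell\sqrt\kappa\big)\log\tfrac1\epsilon\Big).$$

Here $\ell_{\max}$ and $\bar\ell$ are the maximum and the root mean square, over pairs of nodes, of the expected time that one coordinate needs to travel between them. The hidden factors are polylogarithmic in $n,d,\kappa$.

**(c)** For quadratic $f_i$ on a star with $n\ge2^{12}(1+\omega)^2\kappa^{5/2}$ nodes and such masks, $\tilde O((\omega+\sqrt\kappa)\log\frac1\epsilon)$ rounds suffice. Thus quadratics, the usual hard instances, are not the worst case here.

## 2 Related Work

Arjevani and Shamir (2015) and Scaman et al. (2017) obtained lower bounds without compression by splitting Nesterov's quadratic chain between two groups of nodes. We keep this layout and change the links of the chain.

**Table 1.** Rounds on the star, omitting logarithmic factors.

| Reference | Setting | Bound |
|---|---|---|
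| Kovalev et al. (2020) | unbiased compressors | $O(\kappa(n+\omega))$ |
| Condat et al. (2026) | unbiased compressors | $O((1+\omega)\sqrt\kappa+\omega^2)$ |
| He et al. (2023b) | independent compressors, exact broadcast | $\Omega(\omega+(1+\omega/\sqrt n)\sqrt\kappa)$ |
| **Corollary 2** | rand-$k$, zero-respecting | $\Omega((1+\omega)\sqrt\kappa)$ |
| **Theorem 4** | rand-$k$, quadratics, large $n$ | $O(\omega+\sqrt\kappa)$ |

**Quantization.** Linear convergence with compressed decentralized communication was also obtained by Liu et al. (2020). On the star, accelerated methods that compress in both directions include 2Direction (Tyurin and Richtárik, 2023) and BiCoLoR (Condat et al., 2026). The latter authors argue that the resulting cost $\tilde O(d\sqrt\kappa)$ is unlikely to be improved.

**Lower bounds.** Huang et al. (2022) used random sparsification to delay progress along a chain. He et al. (2023a) proved a bound of order $(1+\omega)\sqrt\kappa$ when the compressors of different nodes may be correlated. With independent compressors, a quadratic chain advances as soon as the luckiest node receives one coordinate. Giving each link to a single node avoids this, but costs a factor $\sqrt n$ when every $f_i$ must be $L$-smooth. For $\omega\ge1$, Corollary 2 exceeds the bound of He et al. (2023b) by a factor of order $\min\{\omega,\sqrt\kappa,\sqrt n\}$.

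The closest work is Tyurin (2025), which follows Gruntkowska et al. (2024) and treats nonconvex problems. The idea of requiring one node to collect several coordinates before the chain advances is his. His links are products of bump functions and are not convex. Our main step is to build a convex link with this property that loses only a constant factor in $\kappa$.

**Variance reduction.** The outer loop of our algorithm is SSNM (Zhou et al., 2019) with non-uniform sampling, as in Zhang et al. (2020). We include its short analysis for completeness.

## 3 Setup

### 3.1 Regularity Assumptions

Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa\ge2$. The minimizer of (1) is $x^\star$, and the target accuracy satisfies $0<\epsilon<1/16$. Logarithms are natural, and all implied constants are absolute.

### 3.2 Unbiased Quantization

The graph $G$ is connected and undirected, with $n\ge2$ nodes. Fix $k\in[d]$ and put $p=k/d=1/(1+\omega)$. In each round, every directed edge has a *mask*, which is a uniformly random $k$-subset of $[d]$. The sender chooses a vector, and the receiver obtains its entries in the mask, multiplied by $1/p$. This is the rand-$k$ compressor, which is unbiased with relative variance $\omega$.

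We call the masks *independent* if they are independent across directed edges and rounds. We call them *public* if all nodes know all of them in advance, for instance from a common seed.

Our lower bounds also allow *shared* masks. In that case the directed edges of each round are partitioned into groups fixed in advance, and each group draws one independent mask.

### 3.3 Optimization over Networks

Before and after each round, node $i$ may make any finite number of calls to $f_i$, $\nabla f_i$, $\nabla f_i^*$ and the proximal operators of $f_i$. Here $f_i^*$ is the convex conjugate.

An algorithm is **zero-respecting** if every vector that a node queries, sends or outputs is supported on coordinates that were nonzero in some vector it previously obtained from its oracle or a neighbor. The values on these coordinates are unrestricted. They may depend on the graph, on shared randomness and on future masks.

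Algorithm 1 of Kovalev et al. (2020), started at zero, is zero-respecting under both its dual and primal options. Each of its iterations takes two rounds, one of which has shared masks.

Let $T^\star$ be the least $T$ for which some zero-respecting algorithm has the following guarantee on every instance. After $T$ rounds, with probability at least $2/3$, every node outputs an $x_i$ with $\|x_i-x^\star\|^2\le\epsilon\|x^\star\|^2$.

### 3.4 Passage Times

Start a rumor on a set $A$ of nodes. In each round, let it cross each directed edge leaving an informed node independently with probability $p$. Let $X(A,v)$ be the time at which it reaches $v$. Define

$$\ell(u,v)=\mathbb E X(u,v),\qquad \ell_{\max}=\max_{u,v}\ell(u,v),\qquad \bar\ell=\Big(\frac1{n^2}\sum_{u,v}\ell(u,v)^2\Big)^{1/2}.$$

For disjoint nonempty sets $A,B$, define the *crossing time*

$$\tau(A,B)=\min\Big\{t\in\mathbb N:\ \max_{v\in B}\Pr[X(A,v)\le t]>\tfrac18\Big\}\ \ge1.$$

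The maximum is outside the probability. Thus $\tau(A,B)$ can be large even when some node of $B$ is almost certainly reached within two rounds.

We use two standard facts. First, by memorylessness, $(X(A,v))_v$ has the law of the shortest-path distances from $A$ when the undirected edges have independent $\mathrm{Geometric}(p)$ lengths in $\{1,2,\dots\}$. In particular, $\ell$ is a metric. Second, restarting the rumor every $\lfloor t\rfloor$ rounds gives

$$\Pr[X(u,v)\le t]\ge c\quad\Longrightarrow\quad \Pr[X(u,v)>mt]\le(1-c)^m\ \ (m\in\mathbb N),\qquad \ell(u,v)\le t/c. \tag{3}$$

## 4 Construction and Algorithm

### 4.1 The Hard Instance

Take disjoint sets $A,B$ with $|A|=|B|=\alpha n$, and integers $N,K\ge1$. Order the coordinates as

$$x=(a_0,\,y_1,\,a_1,\,y_2,\,\dots,\,y_N,\,a_N),\qquad a_j\in\mathbb R,\quad y_j\in\mathbb R^K,$$

followed by any unused coordinates. Put $e=\mathbf 1/\sqrt K\in\mathbb R^K$, $\beta=\alpha(\kappa-1)/3$ and $\theta=\beta/(1+\beta)$. The *gate* is the closed convex cone

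$$\mathcal C=\big\{(a,y,b):\ \|y\|\le\theta a,\quad 2\langle e,y\rangle-\theta a\le b\big\}.$$

If $y=\theta ae$, the second constraint reads $b\ge\theta a$, so the gate passes the signal on. If $y$ has at most $K/4$ nonzero entries and $b=0$, the first constraint implies the second, so the variable $b$ stays hidden.

Define

$$\phi_A(x)=\tfrac12(a_0-1)^2+\tfrac12\sum_{j=1}^N\|y_j-a_{j-1}e\|^2,\qquad \phi_B(x)=\tfrac12\sum_{j=1}^N\operatorname{dist}^2\big((a_{j-1},y_j,a_j),\mathcal C\big),$$

and

$$f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}3\cdot\begin{cases}\phi_A(x),&i\in A,\\ \phi_B(x),&i\in B,\\ 0,&\text{otherwise.}\end{cases} \tag{4}$$

The function $\phi_A$ is convex and $3$-smooth. Half the squared distance to a closed convex set is convex and $1$-smooth, and each coordinate occurs in at most two terms of $\phi_B$. Hence (4) satisfies the assumptions of Section 3.1.

### 4.2 The Algorithm

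The matching method contacts distant nodes less often. Choose a root $o$ with $\frac1n\sum_u\ell(o,u)^2\le\bar\ell^{\,2}$, and group the nodes into

$$V_0=\{u:\ell(o,u)\le\bar\ell\},\qquad V_s=\{u:2^{s-1}\bar\ell<\ell(o,u)\le2^s\bar\ell\}\quad(s\ge1).$$

Discard empty groups and put $\alpha_s=|V_s|/n$. Then $f=\frac\mu2\|\cdot\|^2+\sum_sF_s$, where $F_s=\frac1n\sum_{i\in V_s}(f_i-\frac\mu2\|\cdot\|^2)$ is convex and $L_s$-smooth for $L_s=\alpha_sL$.

**Algorithm 1.** Set $b_s=1+\sqrt{\alpha_s\kappa}$, $Z=\sum_sb_s$, $\pi_s=b_s/Z$, $\nu_s=1/(2b_s)$ and $\eta=1/(2\mu Z)$. The root starts from $x=0$ and $w_s=0$, stores every $\nabla F_s(w_s)$, and repeats the following steps.

1. Draw $s\sim\pi$ and evaluate $\nabla F_s$ at $z_s=(1-\nu_s)w_s+\nu_sx$.
2. Form $g=\sum_r\nabla F_r(w_r)+(\nabla F_s(z_s)-\nabla F_s(w_s))/\pi_s$.
3. Update $x\leftarrow(x-\eta g)/(1+\eta\mu)$.
4. Draw $r\sim\pi$ independently. Update $w_r\leftarrow(1-\nu_r)w_r+\nu_rx$ and evaluate $\nabla F_r(w_r)$.

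The draws use shared randomness, and the root finally sends $x$ to all nodes. Each gradient is evaluated exactly by routing individual coordinates through the masks (Lemma 9).

## 5 Complexity Analysis

All proofs are in the appendix. Write $S=\sqrt\kappa\log\frac1\epsilon$ and $d_0=4S\log(nS)$.

**Theorem 1.** *In the setting of Section 3, let $d\ge d_0$. The masks may be independent or shared, and may be public. For any disjoint nonempty node sets $A,B$, with $\alpha=\min\{|A|,|B|\}/n$,*

$$T^\star\ \ge\ \frac{\tau(A,B)\,\log(1/\epsilon)}{32\log(1+11/\sqrt{\alpha\kappa})}\ \ge\ \frac1{352}\,\tau(A,B)\sqrt{\alpha\kappa}\,\log\frac1\epsilon .$$

**Corollary 2.** *Under the same assumptions, let $\delta$ be the $\lfloor n/2\rfloor$-th smallest degree of $G$. Then $T^\star=\Omega((1+\omega/\delta)\sqrt\kappa\log\frac1\epsilon)$.*

Theorem 1 is nearly sharp on every graph.

**Theorem 3.** *In the setting of Section 3, the following hold.*

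*(i) Under the assumptions of Theorem 1,*

$$T^\star=\Omega\Big(\Big(\frac{\ell_{\max}}{\log n}+\frac{\bar\ell\sqrt\kappa}{\log^3n}\Big)\log\frac1\epsilon\Big).$$

*(ii) With public independent masks, in any dimension, Algorithm 1 gives*

$$T^\star=O\Big(\big(\ell_{\max}+\bar\ell\sqrt{\kappa\log n}\big)\log(nd)\,\log\frac\kappa\epsilon\Big).$$

**Theorem 4.** *Let $G$ be a star with $n\ge2^{12}(1+\omega)^2\kappa^{5/2}$ nodes and public independent masks. If all $f_i$ are quadratic, a zero-respecting algorithm achieves the guarantee of Section 3.3 within*

$$O\Big(\big((1+\omega)\log(nd)+\sqrt\kappa\log\kappa\big)\log\tfrac1\epsilon\Big)$$

*rounds.*

For example, take $\omega\approx\sqrt\kappa$ on a large star. Up to logarithms, quadratics take $\sqrt\kappa$ rounds, while general smooth strongly convex functions take $\kappa$.

**Compression for free.** By Theorem 3, sparsification is free in this model, up to logarithms, exactly when it leaves $\ell_{\max}+\bar\ell\sqrt\kappa$ unchanged up to logarithms. On graphs of polylogarithmic diameter, Corollary 2 caps the free range at $\omega=\tilde O(\delta)$. A few nodes of high degree can make $\rho/\rho_\infty$ large without raising this cap.

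**Scope.** Since rand-$k$ is unbiased, our lower bounds constrain any guarantee for a zero-respecting method that covers all unbiased compressors. They are not bounds on bits under arbitrary encodings. In particular, they do not cover methods that rotate vectors before sparsifying or that choose which coordinates to send. Our upper bounds are proved only for rand-$k$.

## 6 Examples

**Table 2.** Unweighted graphs, omitting logarithmic factors. The last column assumes public independent masks and $d\ge d_0$.

| Graph | Bound (2) | $T^\star$ |
|---|---|---|
| star | $\kappa(n+\omega)$ | $(1+\omega)\sqrt\kappa$ |
| ring | $(1+\omega)n^2\kappa$ | $(1+\omega)n\sqrt\kappa$ |
| complete | $\omega+(1+\omega/n)\kappa$ | $(1+\omega/n)\sqrt\kappa$ |

**Stars and trees.** On a tree, $\ell$ is exactly $1+\omega$ times the graph distance. Sparsification therefore multiplies $T^\star$ by $\tilde\Theta(1+\omega)$ on every tree, whatever its degrees. On the star, Corollary 2 loses no logarithm. For $\omega\le\sqrt\kappa$ it matches the linear rate of BiCoLoR (Condat et al., 2026, eq. (8)) up to a constant.

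**Ring.** A path of $D$ edges has length at most $t$ with probability at most $tp/D$, by Markov's inequality for a binomial variable. Only two paths join any two nodes, so $\ell$ is within a constant of $1+\omega$ times the graph distance. On both the star and the ring, the optimal rate is thus $(1+\omega)\sqrt{\kappa\rho_\infty}$ up to logarithms. The factor $\kappa\rho_\infty$ in (2) can be reduced to its square root, but the factor $\omega$ remains.

**Complete graph.** The edges of length $O((1+\omega/n)\log n)$ form an Erdős–Rényi graph that has diameter $O(\log n)$ with constant probability (Bollobás, 2001). By (3), $\ell_{\max}=\tilde O(1+\omega/n)$, and Corollary 2 gives the matching lower bound. Here compression up to $\omega=n$ is free, up to logarithms, even against the optimal baseline.

## A Lower Bound Proofs

### A.1 Theorem 1 and Corollary 2

For $j\in[N]$ and $I\subseteq[K]$, let $E_j(I)$ be the subspace spanned by all coordinates preceding $y_j$ and by the coordinates of $y_j$ indexed by $I$.

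**Lemma 5 (Closed gate).** *For instance (4), the gradient, dual gradient and proximal operators of $f_i$ map $E_j(I)$ into itself in each of these cases:*

- *$i\in A$ and $I=[K]$;*
- *$i\in B$ and $|I|\le K/4$;*
- *$i\notin A\cup B$ and $I$ is arbitrary.*

*Proof.* We first treat gradients. The first and third cases follow directly from (4).

Let $i\in B$ and $x\in E_j(I)$. Terms of $\phi_B$ with index below $j$ involve only coordinates preceding $y_j$. Terms with index above $j$ are evaluated at $0\in\mathcal C$ and have zero gradient. The gradient of term $j$ is $(a_{j-1},y_j,0)$ minus its projection onto $\mathcal C$.

Project this point onto the larger set $\{(a,y,b):\|y\|\le\theta a\}$, and call the result $(a',y',0)$. The vector $y'$ is supported on $I$, because zeroing any other nonzero entry would preserve feasibility and reduce the distance. Hence

$$2\langle e,y'\rangle\le2\sqrt{|I|/K}\,\|y'\|\le\|y'\|\le\theta a'.$$

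So $(a',y',0)$ lies in $\mathcal C$ and is also the projection onto $\mathcal C$. This shows $\nabla f_i(x)\in E_j(I)$.

Now let $E=E_j(I)$ and $z\in E$. A dual or proximal query at $z$ minimizes a strongly convex function whose gradient maps $E$ into $E$. At its minimizer over $E$, that gradient both lies in $E$ and is orthogonal to $E$, so it vanishes. The global minimizer therefore lies in $E$. ∎

**Lemma 6 (Slow progress).** *Let $\tau=\tau(A,B)$, $1\le J\le N$ and $K\ge32\log(4nJ)$. With probability at least $3/4$, every vector that a zero-respecting algorithm outputs on instance (4) after fewer than $J\tau$ rounds has $a_J=\dots=a_N=0$.*

*Proof.* Say that a coordinate *reaches* $v$ in a window of rounds if some path from $A$ to $v$ crosses its edges in strictly increasing rounds of the window, each time through a mask containing that coordinate. The empty path is allowed.

*One coordinate.* For $v\in B$ and a window of $\tau-1$ rounds, this event has probability at most $1/8$. For independent masks, this is the definition of $\tau$.

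Sharing masks cannot increase the probability. To see this, condition on all rounds but one. A path uses at most one edge in the remaining round. So either the event is already decided, or it holds exactly when some edge in a certain set $F$ carries the coordinate. That has probability at most $1-(1-p)^{|F|}$, with equality for independent masks. We may therefore make the rounds independent one at a time.

*One block.* The indicators of a uniform $k$-subset are negatively associated. This property is preserved by independent unions and by nondecreasing functions of disjoint sets of variables (Joag-Dev and Proschan, 1983). It also implies Hoeffding's inequality (Dubhashi and Ranjan, 1998).

Consequently, more than $K/4$ coordinates of $y_j$ reach a given $v\in B$ in rounds $(j-1)\tau+1,\dots,j\tau-1$ with probability at most $\exp(-K/32)$. With probability at least $3/4$, this happens for no $v\in B$ and no $j\le J$. Fix such masks.

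*Induction.* For $j\le J$ and $(j-1)\tau\le t<j\tau$, let $I_i(t)$ index the coordinates of $y_j$ that reach $i$ in rounds $(j-1)\tau+1,\dots,t$. Then $I_i(t)=[K]$ for $i\in A$, and $|I_i(t)|\le K/4$ for $i\in B$. We claim that all vectors of node $i$ lie in $E_j(I_i(t))$ until round $t+1$ begins.

Just after the messages of round $(j-1)\tau$ arrive, all vectors lie in $E_j(\emptyset)$. For $j=1$ this holds because nothing has been received. For $j>1$ it holds by induction, since $E_{j-1}([K])\subseteq E_j(\emptyset)$. Within the window, communication preserves the claim by the definition of $I_i(t)$, and oracle calls preserve it by Lemma 5.

Hence all vectors lie in $E_J([K])$ before round $J\tau$. ∎

**Lemma 7 (Tail of the minimizer).** *Let $N=2J-1$ and $h=\log(1+11/\sqrt{\alpha\kappa})$. The minimizer of instance (4) is nonzero and satisfies*

$$\sum_{j\ge J}(a_j^\star)^2\ge\tfrac14\exp(-8hJ)\,\|x^\star\|^2 .$$

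*Proof.* We have $f/\mu=\frac12\|x\|^2+\beta\phi_A+\beta\phi_B$. Replace $\mathcal C$ by the half-space $\mathcal H=\{2\langle e,y\rangle-\theta a\le b\}$. This gives the convex minorant

$$\tilde f(x)=\tfrac12\|x\|^2+\beta\phi_A(x)+\frac{\beta}{2(5+\theta^2)}\sum_{j=1}^N\big(2\langle e,y_j\rangle-\theta a_{j-1}-a_j\big)_+^2\ \le\ f(x)/\mu .$$

We minimize the quadratic obtained by dropping the positive parts. We then check that its minimizer also minimizes $\tilde f$ and $f$.

*The quadratic.* Put $\sigma_j=\theta a_{j-1}-a_j$ and define $\gamma$ by

$$\frac1\gamma=\frac{5+\theta^2}{\beta}+\frac4{1+\beta}\le\frac{10}\beta .$$

Use the identity $\frac12\|y\|^2+\frac\beta2\|y-ae\|^2=\frac{1+\beta}2\|y-\theta ae\|^2+\frac\theta2a^2$. Minimizing over $y_j$ gives $y_j=\xi_je$, where

$$\xi_j=\theta a_{j-1}-\frac{2\gamma\sigma_j}{1+\beta},\qquad 2\xi_j-\theta a_{j-1}-a_j=\frac{(5+\theta^2)\gamma}{\beta}\,\sigma_j. \tag{5}$$

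The unused coordinates are zero at the minimum, and the remaining objective is

$$\frac\beta2(a_0-1)^2+\frac12\sum_{j=0}^Nm_ja_j^2+\frac\gamma2\sum_{j=1}^N\sigma_j^2,\qquad m_N=1,\quad m_j=1+\theta\ \ (j<N).$$

With $\sigma_{N+1}=0$, stationarity in $a_j$ and the definition of $\sigma_j$ give

$$\sigma_j=\theta\sigma_{j+1}+m_ja_j/\gamma,\qquad \theta a_{j-1}=a_j+\sigma_j\qquad(1\le j\le N). \tag{6}$$

By backward induction, $a_0,\dots,a_N$ and $\sigma_1,\dots,\sigma_N$ are positive multiples of $a_N$. Stationarity in $a_0$ reads $(m_0+\beta)a_0+\gamma\theta\sigma_1=\beta$, which forces $a_N>0$. Thus $\sigma_j>0$ and $a_{j-1}>a_j>0$. By (5), also $0<\xi_j\le\theta a_{j-1}$.

*This point is $x^\star$.* By (5), all arguments of the positive parts are positive, so the point minimizes $\tilde f$. The projection of $(a_{j-1},\xi_je,a_j)$ onto $\mathcal H$ is

$$(a_{j-1}+\theta s,\ (\xi_j-2s)e,\ a_j+s)$$

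for some $s>0$. It lies on the boundary of $\mathcal H$, so $2(\xi_j-2s)=\theta(a_{j-1}+\theta s)+a_j+s>0$. Also $\xi_j-2s\le\theta(a_{j-1}+\theta s)$. The projection therefore lies in $\mathcal C$. Hence $f/\mu=\tilde f$ at our point, which proves that it minimizes $f$.

*Decay.* Let $\zeta=20/\beta\ge m_j/\gamma$ and $\lambda=\zeta+\sqrt\zeta$. Then $\lambda^2\ge\zeta(1+\lambda)$, that is, $\frac\lambda{1+\lambda}+\zeta\le\lambda$.

We claim that $\sigma_j\le\lambda a_j$. This holds for $j=N$. If it holds for $j+1$, then (6) gives $\sigma_{j+1}\le\frac{\lambda}{1+\lambda}\theta a_j$, and so $\sigma_j\le(\frac\lambda{1+\lambda}+\zeta)a_j\le\lambda a_j$.

Since $\kappa\ge2$, we have $\zeta\le120/(\alpha\kappa)$. Therefore

$$\frac{a_{j-1}}{a_j}\le(1+\lambda)\Big(1+\frac1\beta\Big)\le(1+\sqrt\zeta)^4\le\exp(4h).$$

It follows that $\sum_{j\ge J}a_j^2\ge\exp(-8hJ)\sum_{j<J}a_j^2$. Finally, $\|x^\star\|^2\le2\sum_ja_j^2\le4\sum_{j<J}a_j^2$, because $\xi_j\le a_{j-1}$ and the $a_j$ decrease. ∎

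**Proof of Theorem 1.** Shrinking $A$ or $B$ cannot decrease $\tau=\tau(A,B)$, so assume $|A|=|B|=\alpha n$.

First, $T^\star\ge\tau$. Give one node of $A$ the function $\frac\mu2\|x\|^2-x_1$, and give every other node $\frac\mu2\|x\|^2$. By the one-coordinate bound in Lemma 6, with probability at least $7/8$ a fixed node of $B$ can output only $0$ before round $\tau$. Its squared error is then $\|x^\star\|^2>0$.

Next, let $J=\lfloor\log(1/\epsilon)/(16h)\rfloor$ and suppose $J\ge1$. Take $N=2J-1$ and $K=\lceil32\log(4nJ)\rceil$. Since $h\ge1/\sqrt\kappa$, we have $J\le S/16$. The instance therefore needs at most $2J(K+1)\le d_0$ coordinates.

By Lemmas 6 and 7, with probability at least $3/4$ every output before round $J\tau$ has squared error at least $\frac14\sqrt\epsilon\,\|x^\star\|^2>\epsilon\|x^\star\|^2$. Thus

$$T^\star\ge\tau\max\{1,J\}\ge\frac{\tau\log(1/\epsilon)}{32h}.$$

The second inequality of the theorem follows from $h\le11/\sqrt{\alpha\kappa}$. ∎

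**Proof of Corollary 2.** Let $B$ consist of $\lfloor n/2\rfloor$ nodes of smallest degree, and let $A$ be its complement. Then $\alpha\ge1/3$. A node of $B$ is reached within $t$ rounds with probability at most $t\delta p$. Hence

$$\tau(A,B)\ge\max\Big\{1,\frac{1+\omega}{8\delta}\Big\}\ge\frac{1+\omega/\delta}{9},$$

and Theorem 1 applies. ∎

### A.2 Theorem 3(i)

A rumor can travel much faster from a large set than from any one of its members. Large pairwise distances therefore do not immediately give a large crossing time. The next lemma closes this gap by a cluster-halving argument in the spirit of Baswana and Sen (2007).

**Lemma 8 (Separated sets).** *Let $\Gamma$ be the maximum of $\tau(A,B)\sqrt{\min\{|A|,|B|\}/n}$ over disjoint nonempty sets $A,B$. Then $\bar\ell=O(\Gamma\log^3n)$.*

*Proof.* Put $t=2\Gamma$. For a set $A$ with $|A|\ge n/4$, let

$$B(A)=\{v:\Pr[X(A,v)\le t]\le1/8\}.$$

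This set is disjoint from $A$. It has fewer than $n/4$ nodes, since otherwise $\tau(A,B(A))>2\Gamma$ would contradict the definition of $\Gamma$.

*Step 1: a large ball of small radius.* Let $R=\lceil\log_2n\rceil$ and $m=\lceil8\log(2nR)\rceil$. Start with $n$ singleton clusters, each centered at its node. Run $R$ phases, maintaining disjoint clusters that cover at least $3n/4$ nodes.

In each phase, keep the largest half of the clusters, rounding up, and dissolve the others. The union $A$ of the kept clusters has at least $3n/8$ nodes. Draw $m$ fresh independent copies of the geometric edge lengths. Except with probability $n(7/8)^m\le1/(2R)$, every node outside $B(A)$ is within distance $t$ of $A$ in some copy. Attach each such node outside $A$ to a cluster that it reaches in this way. The clusters again cover at least $3n/4$ nodes.

With probability at least $1/2$, all phases succeed and one cluster remains. Give each edge its minimum length over all $mR$ copies. Each phase adds at most $t$ to the distance from the center, so the nodes of the final cluster are at pairwise distance at most $2Rt$.

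The minimum of $mR$ geometric variables has the law of $\lceil W/(mR)\rceil$, where $W$ is a single geometric variable. So for a single copy of the lengths, with probability at least $1/2$, at least $3n/4$ nodes are at pairwise distance at most $r_0=2mR^2t$.

It follows that the average of $\Pr[X(v,u)\le r_0]$ over all ordered pairs is at least $9/32$. Choose a node $v_0$ for which the average over $u$ is at least $9/32$. Then the set

$$U=\{u:\Pr[X(v_0,u)\le r_0]\ge1/32\}$$

has at least $n/4$ nodes. By (3), every $u\in U$ satisfies $\ell(v_0,u)\le r_1:=32r_0$. Note that $\Gamma\le r_1=O(\Gamma\log^3n)$.

*Step 2: few nodes are far from the ball.* For $r\ge64r_1$, let $B_r=\{v:\ell(v_0,v)\ge r\}$, which is disjoint from $U$. Suppose $B_r$ is nonempty, and put $\tau=\tau(U,B_r)$.

By symmetry of the edge-length model, a rumor from some $v\in B_r$ hits $U$ within $\tau$ rounds with probability above $1/8$. From the node it hits, it reaches $v_0$ within $2r_1$ further rounds with probability at least $1/2$, by Markov's inequality. So (3) gives $r\le\ell(v,v_0)\le16(\tau+2r_1)$, and hence $\tau\ge r/32$.

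Since $\min\{|U|,|B_r|\}\ge|B_r|/4$, the definition of $\Gamma$ yields $|B_r|/n\le(64\Gamma/r)^2$. In particular, $B_r$ is empty if also $r>64\Gamma\sqrt n$. Integrating the tail gives

$$\frac1n\sum_v\ell(v_0,v)^2\le(64r_1)^2+\int_{64\Gamma}^{64\Gamma\sqrt n}\frac{2(64\Gamma)^2}{r}\,dr=O(\Gamma^2\log^6n).$$

By the triangle inequality, $\bar\ell^{\,2}$ is at most four times the left side. ∎

**Proof of Theorem 3(i).** Apply Theorem 1 to a pair attaining $\Gamma$ and use Lemma 8. This gives the term with $\bar\ell$.

For the other term, choose $u,v$ with $\ell(u,v)=\ell_{\max}$. By (3), $\tau(\{u\},\{v\})\ge\ell_{\max}/8$. Apply the first inequality of Theorem 1 with $\alpha=1/n$, for which the denominator is $O(\log n)$. ∎

## B Upper Bound Proofs

### B.1 Theorem 3(ii)

**Lemma 9 (Exact routing).** *Let the masks be public and independent, and suppose $\ell(o,u)\le r$ for all $u\in V$. A zero-respecting protocol can send a vector from $o$ to all of $V$, or sum vectors held by $V$ at $o$, exactly and in $O(r\log(nd))$ expected rounds.*

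*Proof.* By Markov's inequality and (3), a given coordinate has no path through the masks from $o$ to a given $u\in V$ within $2mr$ rounds with probability at most $2^{-m}$. The same holds in the opposite direction. By a union bound, the number $T$ of rounds until all required paths exist has expectation $O(r\log(nd))$. It is a stopping time, so later calls use fresh masks.

To send a vector, flood each coordinate and undo the factor $1/p$ at every hop.

To form a sum, all nodes first compute $T$ from the public masks. Fix a coordinate, and call $(u,t)$ *live* if that coordinate can travel from $u$ to $o$ in rounds $t+1,\dots,T$. Every $(u,0)$ with $u\in V$ is live.

Every live $(u,t)$ with $t<T$ has a live successor $(u',t+1)$, where either $u'=u$ or the edge $u\to u'$ carries the coordinate in round $t+1$. Fix one successor for each live pair. Each node hands its partial sum to that successor and adds up whatever it is handed. The total is conserved, and only $o$ is live at time $T$.

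Both protocols only add and rescale values within one coordinate, so they are zero-respecting. ∎

**Lemma 10 (Outer loop).** *After $t$ iterations of Algorithm 1,*

$$\mathbb E\|x-x^\star\|^2\le(1+\kappa)\Big(1-\frac1{2Z}\Big)^t\|x^\star\|^2.$$

*Proof.* Let $D_s(w)=F_s(w)-F_s(x^\star)-\langle\nabla F_s(x^\star),w-x^\star\rangle\ge0$, and define

$$\Psi=2Z\sum_sD_s(w_s)+\mu(Z+1)\|x-x^\star\|^2 .$$

Condition on the current state, and let $x^+$ be the next iterate. For every $s$, define $z_s$ as in step 1, and put

$$\Delta_s=\nabla F_s(z_s)-\nabla F_s(w_s),\qquad \hat w_s=z_s+\nu_s(x^+-x).$$

We have $\nu_s(x-x^\star)=\nu_s(z_s-x^\star)+(1-\nu_s)(z_s-w_s)$. Convexity and smoothness then give

$$\nu_s\langle\nabla D_s(z_s),x-x^\star\rangle\ge D_s(z_s)-(1-\nu_s)D_s(w_s)+\frac{1-\nu_s}{2L_s}\|\Delta_s\|^2 .$$

Combine this with the quadratic upper bound on $D_s(\hat w_s)$ around $z_s$, and use $\nu_s\le1/2$:

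$$\frac{D_s(\hat w_s)-(1-\nu_s)D_s(w_s)}{\nu_s}\le\langle\nabla D_s(z_s),x^+-x^\star\rangle+\frac{L_s\nu_s}2\|x^+-x\|^2-\frac{\|\Delta_s\|^2}{4\nu_sL_s}. \tag{7}$$

Let $\hat g=g+\mu x^\star$, so that $\mathbb E\hat g=\sum_s\nabla D_s(z_s)$. Step 3 reads $(1+\eta\mu)(x^+-x^\star)=x-x^\star-\eta\hat g$. Consequently,

$$\langle\hat g,x^+-x^\star\rangle=\frac{\|x-x^\star\|^2-\|x^+-x^\star\|^2-\|x^+-x\|^2}{2\eta}-\mu\|x^+-x^\star\|^2,$$

$$\mathbb E\langle\mathbb E\hat g-\hat g,\,x^+-x^\star\rangle=\frac{\eta\,\mathbb E\|\hat g-\mathbb E\hat g\|^2}{1+\eta\mu}\le\eta\sum_s\frac{\|\Delta_s\|^2}{\pi_s}.$$

Sum (7) over $s$, take expectations and insert these two relations. The parameters satisfy $4\eta\nu_sL_s\le\pi_s$, so the terms in $\|\Delta_s\|^2$ and $\|x^+-x\|^2$ have nonpositive coefficients. Since $1/(2\eta)=\mu Z$, we obtain

$$\mathbb E\Big[\sum_s\frac{D_s(\hat w_s)-D_s(w_s)}{\nu_s}+\mu(Z+1)\|x^+-x^\star\|^2\Big]\le\mu Z\|x-x^\star\|^2-\sum_sD_s(w_s).$$

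Step 4 replaces $w_s$ by $\hat w_s$ with probability $\pi_s$, and $2Z\pi_s=1/\nu_s$. Hence

$$\mathbb E\Psi^+\le(2Z-1)\sum_sD_s(w_s)+\mu Z\|x-x^\star\|^2\le\Big(1-\frac1{2Z}\Big)\Psi,$$

where we used $Z\ge1$. Initially $\Psi\le(ZL+\mu(Z+1))\|x^\star\|^2$, and the claim follows. ∎

**Proof of Theorem 3(ii).** Run $\lceil2Z\log(12\kappa/\epsilon)\rceil$ iterations. By Lemma 10 and Markov's inequality, the result is inaccurate with probability at most $1/8$.

The expected number of evaluations of $\nabla F_s$ is $O(b_s\log\frac\kappa\epsilon)$. By Lemma 9, each takes $O(2^s\bar\ell\log(nd))$ expected rounds.

The choice of $o$ implies $\ell(o,u)\le\sqrt n\,\bar\ell$ for all $u$, so there are $O(\log n)$ groups. It also implies $\sum_s4^s\alpha_s\le5$. Summing over nonempty groups and applying Cauchy–Schwarz,

$$\sum_s2^s\bar\ell\,b_s\le4\ell_{\max}+\bar\ell\sqrt\kappa\sum_s2^s\sqrt{\alpha_s}=O\big(\ell_{\max}+\bar\ell\sqrt{\kappa\log n}\big).$$

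The final broadcast takes $O(\ell_{\max}\log(nd))$ expected rounds. Stopping at eight times the bound on the expected total adds at most $1/8$ to the failure probability. ∎

### B.2 Theorem 4

Let $H_i$ be the Hessian of $f_i$, let $H$ be their average, and let $o$ be the hub. The method runs in epochs, starting from $0$.

An epoch begins at a point $x_0$. The hub obtains $\nabla f(x_0)$ exactly by Lemma 9, in $O((1+\omega)\log(nd))$ expected rounds. It then runs the heavy-ball iteration

$$x_{t+1}=x_t-\eta g_t+q^2(x_t-x_{t-1}),\qquad x_{-1}=x_0,\quad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad\eta=\frac4{(\sqrt L+\sqrt\mu)^2},$$

with the gradient estimate

$$g_t=\nabla f(x_0)+\frac1nH_o(x_t-x_0)+\frac1n\sum_{i\ne o}\mathcal Q_i'\big(H_i\,\mathcal Q_i(x_t-x_0)\big).$$

Here $\mathcal Q_i$ and $\mathcal Q_i'$ are the fresh rand-$k$ compressors to and from leaf $i$. Each step takes two rounds. It is zero-respecting because $H_iz=\nabla f_i(z)-\nabla f_i(0)$.

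By linearity and independence, the error $\varepsilon_t=g_t-\nabla f(x_t)$ has conditional mean zero. Its conditional second moment is at most $(1+\omega)^2L^2\|x_t-x_0\|^2/n$.

Condition on $x_0$, and put $u_t=x_t-x^\star$ and $M=(1+q^2)I-\eta H$. Then $\|M\|\le2q$ and

$$u_{t+1}=Mu_t-q^2u_{t-1}-\eta\varepsilon_t.$$

Let $P_t=q^tU_t(M/(2q))$, where $U_t$ is the Chebyshev polynomial of the second kind, and let $P_{-1}=0$. Then $\|P_t\|\le(t+1)q^t$ and

$$u_t=(P_t-q^2P_{t-1})u_0-\eta\sum_{s<t}P_{t-1-s}\,\varepsilon_s .$$

The errors are martingale differences. Moreover, $\eta L\le4$ and $\sum_{j\ge1}j^2q^{2(j-1)}=\frac{1+q^2}{(1-q^2)^3}\le2\kappa^{3/2}$. Therefore

$$\mathbb E\|u_t\|^2\le(2t+1)^2q^{2t}\|u_0\|^2+\frac{32(1+\omega)^2\kappa^{3/2}}n\max_{s<t}\mathbb E\|u_s-u_0\|^2 .$$

Since $q\le\exp(-2/\sqrt\kappa)$, the first term is at most $4\kappa\|u_0\|^2$ for all $t$.

Suppose inductively that $\mathbb E\|u_s\|^2\le8\kappa\|u_0\|^2$ for $s<t$. Then the maximum is at most $32\kappa\|u_0\|^2$. By the assumption on $n$, the second term is at most $\frac14\|u_0\|^2$, which closes the induction.

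For a suitable $t=O(\sqrt\kappa\log\kappa)$, the first term is also at most $\frac14\|u_0\|^2$. Each epoch thus halves the expected squared error. Run $\lceil\log_2(8/\epsilon)\rceil$ epochs and broadcast the result. Markov's inequality, applied to the error and to the number of rounds as in Section B.1, completes the proof. ∎
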